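# A short proof of the complementarity characterizations of singular M-matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeyaraman and Sivakumar proved that, for a symmetric Z-matrix, the $P_\#$-property, range monotonicity, strict range semimonotonicity and being an M-matrix with "property c" are equivalent. We give a short proof that uses neither the Perron–Frobenius theorem nor any result on M-matrices. The proof does not need symmetry, so the equivalence holds for every Z-matrix, which answers a question of those authors. Range column sufficiency is a further equivalent condition for Z-matrices that have a group inverse.

*MSC:* 15A09, 90C33

*Keywords:* M-matrix with "property c"; Group inverse; Range monotonicity; $P_\#$-matrix; Linear complementarity problem

## 1. Introduction

Inequalities between real vectors or matrices are meant entrywise. We write $x\circ y$ for the entrywise product, $\mathbf 1$ for the vector of ones, and $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, so that $x=x^+-x^-$. The range, null space and spectral radius of $A\in\mathbb R^{n\times n}$ are $R(A)$, $N(A)$ and $\rho(A)$. For $q\in\mathbb R^n$, the *linear complementarity problem* $LCP(A,q)$ asks for $x\ge0$ with $Ax+q\ge0$ and $x\circ(Ax+q)=0$. Its solution set is $SOL(A,q)$.

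A *Z-matrix* is a real square matrix with no positive entry off the diagonal. It can be written as $A=s(I-T)$ with $s>0$ and $T\ge0$, and it is an *M-matrix* if this can be done with $\rho(T)\le1$. The following classical result is the background to our subject and is not used in the proofs.

**Theorem 1.1** ([2,3]). *For a Z-matrix $A$, the following are equivalent:*

(a) *$x\circ Ax\le0$ implies $x=0$ ($A$ is a P-matrix).*

(b) *$A$ is an invertible M-matrix.*

(c) *$Ax\ge0$ implies $x\ge0$ ($A$ is monotone).*

(d) *$x\ge0$ and $x\circ Ax\le0$ imply $x=0$ ($A$ is strictly semimonotone).*

Singular versions of (a), (c) and (d) arise by testing only the vectors of $R(A)$. Following [5,7], we call $A$

- a *$P_\#$-matrix* if $x\in R(A)$ and $x\circ Ax\le0$ imply $x=0$;
- *range monotone* if $x\in R(A)$ and $Ax\ge0$ imply $x\ge0$;
- *strictly range semimonotone* if $x\in R(A)$, $x\ge0$ and $x\circ Ax\le0$ imply $x=0$;
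- *range column sufficient* if $x\in R(A)$ and $x\circ Ax\le0$ imply $x\circ Ax=0$.

The counterpart of (b) is due to Plemmons [6]. An M-matrix has *"property c"* if it equals $s(I-T)$ for some $s>0$ and some $T\ge0$ whose powers converge. Convergence of the powers forces $\rho(T)\le1$, so any matrix of this form is automatically an M-matrix.

The inverse is replaced by the *group inverse* $A^\#$, the solution $X$ of $AXA=A$, $XAX=X$, $AX=XA$. It exists exactly when $R(A)\cap N(A)=\{0\}$. In that case $A$ maps $R(A)$ bijectively onto itself, and $A^\#$ acts on $R(A)$ as the inverse of this map [1, Chapter 4].

The main theorem of Jeyaraman and Sivakumar [5, Corollary 3.2] says that the six conditions in Theorem 3.1 below are equivalent for symmetric Z-matrices. Their proof draws on the Perron–Frobenius theorem, an eigenvalue theorem of Schneider and Vidyasagar [9], two theorems of Plemmons [6] characterizing "property c", and properties of positive semidefinite matrices. For general Z-matrices they obtain a chain of implications [5, Theorem 3.1]. Separate arguments give the equivalence in orders two and three [5, Theorem 3.2] and a variant for normal Z-matrices [5, Theorem 3.3]. They ask whether the equivalence holds in general. In particular, whether "property c" implies the $P_\#$-property is recorded as open in [10, Remark 2.11], and we know of no later answer.

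We obtain all these results, and the general case, from two short arguments. The only tools, apart from the description of $A^\#$ just given, are the Bolzano–Weierstrass theorem and the Jordan form.

Several ingredients have precedents. The equivalence of "property c" with range monotonicity is Plemmons's [6], and passing to $\lim T^k$ is standard in that theory [2]. Cesàro means are the usual device of the mean ergodic theorem. Normalizing an unbounded sequence is routine in complementarity theory (see, for example, [5, Theorem 2.6]), and our inequality $x^+\le Tx^+$ is a one-sided form of a computation in [5, Theorem 2.2]. Theorem 2.1 could also be deduced from the Perron–Frobenius theorem and Rothblum's theorem on nonnegative generalized eigenvectors [8]; related characterizations appear in [4]. What we believe to be new is the direct proof of Theorem 2.1 and the comparison of $x^+$ with $x^-$ in Theorem 2.2.

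Section 2 contains the two arguments. Section 3 assembles the main theorem and then treats range column sufficiency and the complementarity problem.

## 2. Matrix classes

### 2.1. Strictly range semimonotone matrices

If $x\ge0$ and $Ax\le0$, then $x\circ Ax\le0$. Hence every strictly range semimonotone matrix satisfies

$$x\in R(A),\quad x\ge0,\quad Ax\le0\ \Longrightarrow\ x=0. \tag{1}$$

For a Z-matrix, this condition already yields "property c".

**Theorem 2.1.** *A Z-matrix $A$ that satisfies (1) is an M-matrix with "property c".*

**Proof.** Write $A=s(I-S)$ with $s>0$ and $S\ge0$, and put
$$C_k=\frac1k\,(I+S+\dots+S^{k-1}),\qquad u_k=C_k\mathbf 1\qquad(k\ge1).$$
Since $I-S$ is a factor of each $I-S^j$, we have
$$u_k\ge0,\qquad u_k-\mathbf 1\in R(A),\qquad Au_k=\frac sk\,(\mathbf 1-S^k\mathbf 1)\le s\mathbf 1 .$$
Suppose that $(u_k)$ is unbounded. Along a subsequence, $\|u_k\|\to\infty$ and $u_k/\|u_k\|$ tends to a unit vector $x$. Dividing the three relations by $\|u_k\|$ and taking limits gives $x\ge0$, $x\in R(A)$ and $Ax\le0$, contrary to (1). So the nonnegative matrices $C_k$ have bounded row sums, and $(C_k)$ is bounded.

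If $Sz=\mu z$ with $z\ne0$ and $|\mu|>1$, then $C_kz=\frac{\mu^k-1}{k(\mu-1)}z$ is unbounded. If $Sz=z\ne0$ and $Sy=y+z$, then $C_ky=y+\frac{k-1}2z$ is unbounded. Hence $\rho(S)\le1$, and any Jordan block of $S$ for the eigenvalue $1$ has order one.

Set $T=\frac12(I+S)\ge0$. Since $|1+\mu|<2$ whenever $|\mu|\le1$ and $\mu\ne1$, each Jordan block of $T$ either is the $1\times1$ block $(1)$ or has an eigenvalue of modulus less than one. Thus $T^k$ converges, and $A=2s(I-T)$. □

### 2.2. Matrices satisfying "property c"

The second argument leads from "property c" back to the sign conditions.

**Theorem 2.2.** *An M-matrix $A$ with "property c" is range monotone and is a $P_\#$-matrix.*

**Proof.** Let $A=s(I-T)$ with $s>0$, $T\ge0$ and $T^k\to E$. Then $E\ge0$ and $E^2=E=ET$. In particular $EA=0$, so $E$ vanishes on $R(A)$. Iterating $T$ shows that, for every vector $u$,
$$u\le Tu\ \Longrightarrow\ u\le Eu. \tag{2}$$

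Let $x\in R(A)$ and $Ax\ge0$. Then (2) applies to $u=-x$ and gives $-x\le-Ex=0$. So $A$ is range monotone.

Now let $x\in R(A)$ and $x\circ Ax\le0$. If $x_i>0$, then $(Ax)_i\le0$, so $x_i\le(Tx)_i\le(Tx^+)_i$. As $Tx^+\ge0$, it follows that $x^+\le Tx^+$. The same reasoning for $-x$ gives $x^-\le Tx^-$.

Since $Ex=0$, the vectors $Ex^+$ and $Ex^-$ are equal; call them $w$. By (2), $x^+\le w$ and $x^-\le w$. The supports of $x^+$ and $x^-$ are disjoint, and therefore
$$x^++x^-\le w .$$
Applying $E$ gives $2w\le w$. Hence $x^++x^-\le w\le0$, and $x=0$. □

## 3. Range monotonicity of a Z-matrix

The next result contains Theorem 3.1, Theorem 3.2 and Corollary 3.2 of [5]. The conditions are labelled as in that paper.

**Theorem 3.1.** *For any Z-matrix $A\in\mathbb R^{n\times n}$, the following are equivalent:*

(a) *$A$ is a $P_\#$-matrix.*

(b) *$A$ is an M-matrix with "property c".*

(c) *$A$ is range monotone.*

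(d) *$A^\#$ exists, and $A^\#x\ge0$ for every nonnegative $x\in R(A)$.*

(e) *$x\in R(A)$, $x\ge0$ and $Ax\le0$ imply $x=0$.*

(f) *$A$ is strictly range semimonotone.*

**Proof.** (a) ⟹ (f) ⟹ (e): These are immediate from the definitions.

(e) ⟹ (b): This is Theorem 2.1.

(b) ⟹ (a) and (b) ⟹ (c): These are Theorem 2.2.

(c) ⟹ (d): If $x\in R(A)\cap N(A)$, then (c) gives $\pm x\ge0$, so $x=0$. Hence $A^\#$ exists. If $0\le x\in R(A)$, then $z=A^\#x$ lies in $R(A)$ and $Az=x\ge0$, so $z\ge0$.

(d) ⟹ (e): For $x$ as in (e), we have $-x=A^\#(-Ax)\ge0$, so $x=0$. □

**Remark 3.1.** For symmetric $A$, the classical Rayleigh quotient argument shortens the step (e) ⟹ (b) further. Let $v$ be a unit eigenvector for the least eigenvalue $\lambda$, and put $u=v^++v^-$. The Z-property gives $u^TAu\le v^TAv=\lambda$, so the unit vector $u$ also minimizes the Rayleigh quotient, and $Au=\lambda u$. If $\lambda<0$, then $u$ violates (e). Hence $\lambda\ge0$. For large $s$, the matrix $I-A/s$ is then nonnegative and symmetric with eigenvalues in $(0,1]$, so its powers converge.

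We turn to range column sufficiency, which is related to the other conditions in [5] under the assumption of normality. The existence of the group inverse is enough.

**Theorem 3.2.** *Let $A$ be a Z-matrix for which $A^\#$ exists. Then (a)–(f) are also equivalent to each of the following:*

(g) *$A$ is range column sufficient.*

(h) *$x\in R(A)$, $x\ge0$ and $x\circ Ax\le0$ imply $x\circ Ax=0$.*

**Proof.** (a) ⟹ (g) ⟹ (h): These are immediate from the definitions.

(h) ⟹ (e): Let $x\in R(A)$, $x\ge0$ and $z=-Ax\ge0$. Choose $t>0$ so that $B=tI-A\ge0$ has positive diagonal entries $b_{ii}$. The vector $y=Bx=tx+z$ lies in $R(A)$ and satisfies $y\ge z\ge0$ and $Ay=-Bz\le0$. By (h),
$$0=y_i(Bz)_i\ge b_{ii}z_i^2\qquad\text{for all } i.$$
Thus $z=0$, and $x\in R(A)\cap N(A)=\{0\}$. □

A normal matrix has $N(A)=N(A^T)=R(A)^\perp$, so its group inverse exists. This gives the following consequence, which contains Theorem 3.3 and Corollary 3.4 of [5].

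**Corollary 3.1.** *Conditions (a)–(h) are equivalent for every normal Z-matrix, and in particular for every symmetric Z-matrix.*

The connection with complementarity in [5, Corollary 3.5] also holds without normality. The first implication below is the usual uniqueness argument, as in [5, Theorem 2.11].

**Corollary 3.2.** *For any Z-matrix $A$, the following are equivalent:*

(i) *$A$ is an M-matrix with "property c".*

(ii) *For every $q$, $LCP(A,q)$ has at most one solution in $R(A)$.*

(iii) *For every $q\ge0$, $SOL(A,q)\cap R(A)=\{0\}$.*

**Proof.** (i) ⟹ (ii): If $x,y\in R(A)$ are solutions, then
$$(x-y)\circ A(x-y)=-x\circ(Ay+q)-y\circ(Ax+q)\le0 .$$
By Theorem 2.2, $x=y$.

(ii) ⟹ (iii): The zero vector is a solution when $q\ge0$.

(iii) ⟹ (i): If $x\in R(A)$, $x\ge0$ and $Ax\le0$, then $x$ solves $LCP(A,q)$ for $q=-Ax\ge0$, so $x=0$. Theorem 2.1 now applies. □

**Remark 3.2.** The hypothesis on $A^\#$ in Theorem 3.2 cannot be omitted. The Z-matrix $\begin{pmatrix}0&-1\\0&0\end{pmatrix}$ of [5, Remark 3.3] annihilates its range, so it satisfies (g) and (h), while $x=(1,0)^T$ violates (e). On the other hand, Theorem 3.1 shows that every range monotone Z-matrix is a $P_\#$-matrix and hence is range column sufficient. This settles the implication left open in [5, Remark 2.5].
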